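# Sharp infinite horizon averaging on compact manifolds for Morse–Smale gradient-like averaged systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare solutions of a periodic system $\dot x=\epsilon f(x,t)$ on a closed Riemannian manifold $M$ with solutions of its averaged system from the same initial state, for all time and over the whole manifold. If the averaged field is Morse–Smale and gradient-like, the error integrated over initial states is $O(\epsilon)$ uniformly in time. Its supremum over time is $O(\epsilon)$ in weak $L^1$, and in $L^q$ for all $q$ below an explicit exponent $\beta$ determined by the unstable eigenvalues. If, in addition, the oscillating part of $f$ spans every tangent space, this range is exact for estimates uniform in the initial time. Under the spanning condition we also prove a lower bound for every averaged field with an asymptotically stable equilibrium: if $\pi_k(M)\neq0$, the all-time error for the worst initial time has $L^k$ norm at least $c\epsilon(\log 1/\epsilon)^{1/k}$. Examples on the torus, on $SO(3)$ and on spheres are given.

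## 1. Introduction

Averaging replaces a periodic system $\dot x=\epsilon f(x,t)$ by the autonomous system $\dot x=\epsilon\hat f(x)$. Solutions of the two systems remain $O(\epsilon)$ apart for times of order $1/\epsilon$, see [2, 3]. By the theorem of Eckhaus and Sanchez-Palencia, they do so for all time if the initial state lies in a fixed compact subset of the basin of an exponentially stable equilibrium, see [3, Chapter 5].

Taringoo, Nešić, Tan and Dower [1] developed this theory on Riemannian manifolds. Their Theorem 4 gives the finite horizon estimate on a compact manifold. Their Theorem 7 gives an $O(\epsilon)$ estimate on $[t_0,\infty)$ for each initial state in the dense basin of an exponentially stable equilibrium. The constant in that estimate depends on the initial state and is not controlled near the boundary of the basin. On a closed manifold this boundary is never empty [4], so the theorem does not quantify the accuracy of averaging over the manifold as a whole.

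Later averaging theorems on manifolds treat nontrivial circle actions [5] and nonperiodic fields [6, Appendix B], on horizons of order $1/\epsilon$. The closest work on passage near saddles uses shadowing [3, Chapter 6], in which the initial state is allowed to move. Angeli and Praly [7] prove robustness of almost global stability, which concerns the eventual position of a trajectory. We know of no earlier sharp averaging estimate that keeps the initial state fixed and covers both the infinite horizon and the whole manifold.

This paper proves such estimates on a closed manifold $M$. Let $E_\epsilon(x)$ be the largest error over $[t_0,\infty)$ from the initial state $x$. Suppose $\hat f$ is Morse–Smale and gradient-like, as a generic gradient field is. Several attractors are allowed. We show that the integrated error is $O(\epsilon)$ uniformly in time, and that
$$
\operatorname{vol}\{E_\epsilon>\delta\}\le C\epsilon/\delta,\qquad \|E_\epsilon\|_{L^q}\le C_q\,\epsilon\quad\text{for } q<\beta:=\min_p\frac{\Lambda(p)}{\lambda(p)} .
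$$
Here $p$ runs over the unstable equilibria, $\lambda(p)$ is the largest real part of an eigenvalue at $p$, and $\Lambda(p)$ is the sum of the positive real parts. Without the transversality in the Morse–Smale condition these bounds can fail, although an $L^q$ bound survives for some $q>0$.

Our lower bounds assume that the oscillation $f-\hat f$ spans each tangent space, and refer to the worst initial time. They show that the range $q<\beta$ is exact and that $\operatorname{vol}\{E_\epsilon>\delta\}=\epsilon^{\beta+o(1)}$ for small fixed $\delta$. They also show that if $\pi_k(M)\ne0$, then no averaged field with an asymptotically stable equilibrium achieves $O(\epsilon)$ in $L^k$. This topological restriction is optimal when $M$ is not simply connected or has dimension at least six.

Several ideas come from earlier work. The near-identity transformation is classical, and our distance inequality is the one used in contraction analysis [8]. Estimates in measure over initial states are familiar from finite horizon multifrequency averaging [9] and from the uncertainty exponent of [10]. Lemma 4 is a version of the Bowen–Ruelle volume lemma [11]. Transversality was used to control volumes and correlations of Morse–Smale flows in [12, 13]. The link between connectivity and integrability, and the device of averaging over translates, have analogues for Sobolev maps [14].

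Section 2 fixes notation and recalls the results we use. Section 3 gives upper and lower estimates that need no Morse–Smale hypothesis. Section 4 proves the main theorem and its sharpness. Section 5 treats almost global stability and the topological bound.

## 2. Preliminaries

Throughout, $M$ is a compact connected smooth Riemannian manifold without boundary, of dimension $n\geq1$. The vector field $f$ is smooth and $T$-periodic in $t$, and $\hat f(x)=\frac1T\int_0^Tf(x,t)\,dt$.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $d$, $\operatorname{vol}$ | Riemannian distance and measure |
| $\lVert\cdot\rVert_q$ | norm (quasi-norm if $q<1$) of $L^q(M,\operatorname{vol})$ |
| $\Phi_{\epsilon f}(t,t_0,x)$ | flow of $\dot x=\epsilon f(x,t)$ |
| $\varphi_s$ | flow of $\hat f$ in the slow time $s=\epsilon(t-t_0)$ |
| $W^s(p)$, $W^u(p)$ | stable and unstable manifolds of an equilibrium of $\hat f$ |
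| $u(p)$ | $\dim W^u(p)$; a *sink* is a hyperbolic equilibrium with $u(p)=0$ |

Positive constants $c,C$ may depend on $M$, $f$ and fixed auxiliary choices, but not on $\epsilon$, the initial data or time. We write $A\asymp B$ for $cB\le A\le CB$. Derivatives of norms and distances are upper right Dini derivatives.

We fix an embedding of $M$ in a Euclidean space and let $\Pi$ be the nearest point retraction of a tubular neighborhood onto $M$. The Euclidean distance on $M$ is comparable to $d$.

**Definition 1.** For $0<\epsilon\le1$, set
$$
\operatorname{err}_{\epsilon,t_0}(s,x)=d\big(\Phi_{\epsilon f}(t_0+s/\epsilon,t_0,x),\varphi_s(x)\big),
$$
$$
E_{\epsilon,t_0}(x)=\sup_{s\ge0}\operatorname{err}_{\epsilon,t_0}(s,x),\qquad 
\mathcal E(x)=\sup_{\epsilon,\,t_0}\frac{E_{\epsilon,t_0}(x)}{\epsilon}.
$$

Thus $\mathcal E(x)\in[0,\infty]$ is the best constant in the infinite horizon $O(\epsilon)$ estimate at $x$. Both $E_{\epsilon,t_0}$ and $\mathcal E$ are lower semicontinuous.

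**Definition 2.** We use the following hypotheses.

- **(H1)** The field $\hat f$ has finitely many equilibria, all hyperbolic, and some continuous $V:M\to\mathbb R$ decreases strictly along its nonconstant trajectories.
- **(H2)** The manifolds $W^u(p)$ and $W^s(p')$ are transversal for all equilibria $p,p'$.
- **(H3)** For every $x$, the vectors $f(x,t)-\hat f(x)$, $0\le t\le T$, span $T_xM$.

A field satisfying (H1) and (H2) is called *Morse–Smale gradient-like*.

Hypothesis (H3) is used only for lower bounds. It does not restrict $\hat f$: it holds for $f=\hat f+\sum_{j\geq1}Y_j\cos(2\pi jt/T)$ whenever the finitely many fields $Y_j$ span every tangent space.

**Definition 3.** Assume (H1). For an equilibrium with $u(p)\ge1$, let $\lambda(p)$ be the largest real part of an eigenvalue of $D\hat f(p)$. Let $\Lambda(p)$ be the sum of the positive real parts, with multiplicity. Set
$$
\beta=\min_{u(p)\ge1}\Lambda(p)/\lambda(p).
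$$

Such an equilibrium exists, since a maximum point of $V$ is one. We have $1\le\beta\le n$, and $\beta=1$ exactly when some equilibrium has $u(p)=1$.

We recall some standard facts, see [15]. Under (H1), each trajectory $\varphi_s(z)$ converges to an equilibrium $\omega(z)$. Since $W^s(p)$ has codimension $u(p)$, almost every trajectory converges to a sink. If $z\in W^u(p)\setminus\{p\}$, then $V(\omega(z))<V(p)$. Under (H2) also $u(\omega(z))<u(p)$, because $W^u(p)\cap W^s(\omega(z))$ has dimension $u(p)-u(\omega(z))$ and contains a nonconstant trajectory.

We also use the *inclination lemma*: if $z\in W^s(p)$ and $Y\oplus T_zW^s(p)=T_zM$, then $D\varphi_s(z)Y\to T_pW^u(p)$ as $s\to\infty$.

**Theorem 1** (Smale [16, 17]; see also [18, 19]).

1. For every Morse function on $M$ there is a Morse–Smale gradient-like field whose equilibria are its critical points, with $u(p)$ equal to the Morse index and all eigenvalues equal to $\pm1$.
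2. There is a Morse function on $M$ with exactly one local minimum. If $n\ge6$ and $M$ is $(k-1)$-connected with $2\le k\le n$, it can be chosen without critical points of index $1,\dots,k-1$.

### 2.1 Invariant cones

Let $\mathbb R^n=X_1\oplus X_2$, with $X_1\neq0$, be a splitting invariant under a matrix $A=A_1\oplus A_2$. Suppose every eigenvalue of $A_1$ has larger real part than every eigenvalue of $A_2$. Choose inner products with $\langle A_1\xi_1,\xi_1\rangle\ge m_1|\xi_1|^2$ and $\langle A_2\xi_2,\xi_2\rangle\le m_2|\xi_2|^2$, where $m_1>m_2$.

**Lemma 1.** For every $\ell>0$ there is $\delta>0$ with the following property. Let $B$ be a continuous matrix function on $[0,N]$ with $\|B\|\le\delta$, and let $J=\int_0^N\|B\|$. Then, for solutions of $\xi'=(A+B)\xi$:

1. The cone $|\xi_2|\le\ell|\xi_1|$ is forward invariant.
2. If $H:X_1\to X_2$ is linear with $\|H\|\le\ell$, the map $\xi_1(0)\mapsto\xi_1(N)$ defined by $\xi_2(0)=H\xi_1(0)$ has determinant $\exp(N\operatorname{tr}A_1+O(J))$.
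3. If $\lambda'$ is smaller than the real part of every eigenvalue of $A_1$, solutions in the cone satisfy $|\xi_1(N)|\ge c\,e^{\lambda'N-CJ}|\xi_1(0)|$.

The constants do not depend on $N$ or $B$.

*Proof.* The ratio $\theta=|\xi_2|/|\xi_1|$ satisfies $\theta'\le-(m_1-m_2)\theta+C\delta(1+\theta)^2$. For small $\delta$ this is negative at $\theta=\ell$, which proves (1).

The graph of $H$ therefore evolves into graphs of maps $H(s)$ with $\|H(s)\|\le\ell$. On these, $\xi_1'=(A_1+B_{11}+B_{12}H(s))\xi_1$, and Liouville's formula gives (2).

For (3), choose an equivalent Euclidean norm on $X_1$ with $\langle A_1\xi_1,\xi_1\rangle\ge\lambda'|\xi_1|^2$. In that norm, $|\xi_1|'\ge(\lambda'-C\|B\|)|\xi_1|$ within the cone. ∎

## 3. Averaging along individual trajectories

### 3.1 Closeness of solutions

**Lemma 2.** For small $\epsilon$ and all $t_0,x$, there is a smooth curve $y:[0,\infty)\to M$ with $y(0)=x$ and
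$$
d\big(y(s),\Phi_{\epsilon f}(t_0+s/\epsilon,t_0,x)\big)\le C\epsilon,\qquad |y'(s)-\hat f(y(s))|\le C\epsilon .
$$

*Proof.* Let $U(z,t)=\int_{t_0}^t(f(z,\sigma)-\hat f(z))\,d\sigma$. By periodicity, $U$ and $D_zU$ are bounded uniformly in $t$ and $t_0$. Put $t=t_0+s/\epsilon$, $z(s)=\Phi_{\epsilon f}(t,t_0,x)$ and $y=\Pi(z-\epsilon U(z,t))$. Then $y(0)=x$ and $d(y,z)\le C\epsilon$. Since $D\Pi(z)$ is the identity on $T_zM$,
$$
y'=D\Pi(z-\epsilon U)\big[\hat f(z)-\epsilon D_zU\,f\big]=\hat f(z)+O(\epsilon)=\hat f(y)+O(\epsilon).\qquad∎
$$

Let $\mathcal P$ be a finite nonempty set of sinks of an otherwise arbitrary $\hat f$. For an auxiliary smooth metric $\tilde g$ with Levi-Civita connection $\tilde\nabla$, define the Lipschitz function
$$
\mu(x)=\max\{\tilde g(\tilde\nabla_X\hat f,X):X\in T_xM,\ \tilde g(X,X)=1\}.
$$
At an equilibrium $p$, the value $\mu(p)$ depends only on $D\hat f(p)$ and $\tilde g_p$. It is at least the largest real part of an eigenvalue, and a suitable $\tilde g_p$ brings it arbitrarily close to that number. Inner products can be prescribed freely at finitely many points.

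Choose $\tilde g$ with $\mu<0$ on $\mathcal P$. Choose $\kappa>0$ and a union $\mathcal N$ of small closed $\tilde g$-balls centered at the points of $\mathcal P$ such that $\mu\le-2\kappa$ on $\mathcal N$. Define
$$
a=\max(\mu,\kappa),\qquad \tau(x)=\inf\{s\ge0:\varphi_s(x)\in\mathcal N\},\qquad K(x)=\exp\int_0^{\tau(x)}a(\varphi_s(x))\,ds. \tag{3.1}
$$

**Theorem 2.** The set $\mathcal N$ is forward invariant under $\varphi$. There are $c,C>0$ such that, whenever $\epsilon K(x)\le c$,
$$
\operatorname{err}_{\epsilon,t_0}(s,x)\le C\epsilon\big(1+K(x)e^{-\kappa|s-\tau(x)|}\big)\qquad\text{for all }s\ge0. \tag{3.2}
$$
Moreover, $\mathcal E\le CK$ on $M$.

*Proof.* All metrics on $M$ are comparable, so we measure distances with $\tilde g$. Let $y$ be a curve with $|y'-\hat f(y)|\le\delta$, and put $\rho(s)=d(\varphi_s(x),y(s))$. Transport a minimizing geodesic between these two points by the flow. The initial derivative of its length is at most $\rho\max\mu$, with the maximum taken along the geodesic. Hence
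$$
\rho'\le\rho\max\mu+\delta\le\big(\mu(\varphi_s(x))+C_0\rho\big)\rho+\delta, \tag{3.3}
$$
where $C_0$ is a Lipschitz constant of $\mu$. The first inequality, with $y\equiv p\in\mathcal P$ and $\delta=0$, shows that $\mathcal N$ is forward invariant.

Now take $y$ from Lemma 2, so that $\delta=C\epsilon$ and $\rho(0)=0$. This is allowed because $K\ge1$ forces $\epsilon\le c$. Put $K_s=\exp\int_0^sa(\varphi_\sigma(x))\,d\sigma$. As long as $s\le\tau$ and $C_0\int_0^s\rho\le1$, Gronwall's inequality and $a\ge\kappa$ give
$$
\rho(s)\le3\delta K_s\int_0^s\frac{d\sigma}{K_\sigma}\le\frac{3\delta}{\kappa}Ke^{-\kappa(\tau-s)} .
$$
This implies $C_0\int_0^s\rho\le3C_0\delta K/\kappa^2<1$ if $c$ is small. By continuity, the bound holds on all of $[0,\tau]$.

For $s\ge\tau$, inequality (3.3) gives $\rho'\le-\kappa\rho+\delta$ as long as $C_0\rho\le\kappa$. During that time,
$$
\rho(s)\le\frac{3\delta}{\kappa}Ke^{-\kappa(s-\tau)}+\frac\delta\kappa .
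$$
For small $c$ the right side is less than $\kappa/C_0$, so this bound holds for all $s\ge\tau$. Lemma 2 now gives (3.2).

If instead $\epsilon K(x)>c$, then $E_{\epsilon,t_0}(x)\le\operatorname{diam}M\le C\epsilon K(x)$. Hence $\mathcal E\le CK$. ∎

The function $K$ is finite on the basins of the sinks in $\mathcal P$. Theorem 2 thus recovers the pointwise estimate of [1, Theorem 7], with explicit dependence on the initial state.

### 3.2 Separation of solutions

Lower bounds come from viewing one exact solution from two initial times. Define
$$
U_t(x)=\int_0^t\big(f(x,\sigma)-\hat f(x)\big)\,d\sigma,\qquad G_S(x)=\max_{0\le s\le S}\|D\varphi_s(x)\|\ \ge1 .
$$

**Lemma 3.** Let $\hat f$ be arbitrary.

1. For $t\in[0,T]$, the points $x_1=\varphi_{\epsilon t}(x)$ and $x_2=\Phi_{\epsilon f}(t,0,x)$ satisfy $x_2-x_1=\epsilon U_t(x)+O(\epsilon^2)$ and
$$
d(\varphi_s(x_1),\varphi_s(x_2))\le E_{\epsilon,0}(x)+E_{\epsilon,t}(x_2)\qquad\text{for all }s\ge0. \tag{3.4}
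$$
2. Under (H3) there is $b>0$ such that, for $q\ge1$ and small $\epsilon$,
$$
\sup_{t_0}\|E_{\epsilon,t_0}\|_q\ge c\,\epsilon\,\|G_{b\log(1/\epsilon)}\|_q .
$$

*Proof.* The expansion follows by integrating both equations over $[0,t]$. The point
$$
\Phi_{\epsilon f}(t+s/\epsilon,0,x)=\Phi_{\epsilon f}(t+s/\epsilon,t,x_2)
$$
lies within $E_{\epsilon,0}(x)$ of $\varphi_s(x_1)$ and within $E_{\epsilon,t}(x_2)$ of $\varphi_s(x_2)$. This proves (3.4).

The first two derivatives of $\varphi_s$ are bounded by $Ce^{Ls}$ for some $L>0$. Let $b=1/(2L)$ and $S=b\log(1/\epsilon)$. Taylor's formula gives
$$
\varphi_s(x_2)-\varphi_s(x_1)=\epsilon D\varphi_s(x)U_t(x)+O(\epsilon^{3/2}),\qquad 0\le s\le S .
$$
A covector annihilating every $U_t(x)$ also annihilates $\partial_tU_t(x)$, so it vanishes by (H3). By compactness, there are finitely many times $t_j$ such that the vectors $U_{t_j}(x)$ span $T_xM$ for every $x$. Consequently $\|D\varphi_s(x)\|\le C\sum_j|D\varphi_s(x)U_{t_j}(x)|$, and (3.4) yields
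$$
\epsilon G_S(x)\le C\sum_j\Big(E_{\epsilon,0}(x)+E_{\epsilon,t_j}\big(\Phi_{\epsilon f}(t_j,0,x)\big)\Big)+C\epsilon^{3/2}.
$$
Since $G_S\ge1$, the last term can be absorbed on the left. The diffeomorphisms $\Phi_{\epsilon f}(t_j,0,\cdot)$ have Jacobians $\asymp1$, so taking norms proves (2). ∎

## 4. Infinite horizon averaging over the whole manifold

**Theorem 3 (Global Averaging Theorem).** Let $\hat f$ satisfy (H1) and (H2). Then:

1. $\operatorname{vol}\{\mathcal E>R\}\le C/R$ for all $R>0$.
2. $\mathcal E\in L^q(M)$ for every $0<q<\beta$.
3. For all $\epsilon\in(0,1]$ and all $t\ge t_0$,
$$
\int_Md\big(\Phi_{\epsilon f}(t,t_0,x),\Phi_{\epsilon\hat f}(t,t_0,x)\big)\,d\mathrm{vol}(x)\le C\epsilon .
$$

In particular, uniformly in $t_0$, $\delta>0$ and $\epsilon\le1/2$,
$$
\operatorname{vol}\{E_{\epsilon,t_0}>\delta\}\le\frac{C\epsilon}{\delta},\qquad \|E_{\epsilon,t_0}\|_1\le C\epsilon\log\frac1\epsilon,\qquad \|E_{\epsilon,t_0}\|_q\le C_q\epsilon\quad(q<\beta). \tag{4.1}
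$$

By Theorem 2, it suffices to estimate the distribution of $K$. A stay of length $N$ near $p$ multiplies $K$ by about $e^{a(p)N}$, and it occurs on a set of measure about $e^{-\Lambda(p)N}$. Lemma 4 establishes the measure estimate for one passage. Lemma 5 uses transversality to combine successive passages.

### 4.1 Passage near an unstable equilibrium

Let $p$ be a hyperbolic equilibrium with $u=u(p)\ge1$, and write $\Lambda=\Lambda(p)$. Choose smooth coordinates $(v,w)\in\mathbb R^u\times\mathbb R^{n-u}$ centered at $p$ in which the local unstable and stable manifolds are $\{w=0\}$ and $\{v=0\}$. The averaged system becomes
$$
v'=A_uv+P_u(v,w),\qquad w'=A_sw+P_s(v,w).
$$
Here $P_u(0,w)=0$, $P_s(v,0)=0$, and both derivatives $DP_u,DP_s$ vanish at the origin. After linear changes of $v$ and $w$, there is $\gamma>0$ with $\langle A_uv,v\rangle\ge4\gamma|v|^2$ and $\langle A_sw,w\rangle\le-4\gamma|w|^2$.

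Let $Q=\{|v|\le r,\ |w|\le r\}$. For integers $N\ge0$, let $Q_N$ be the set of points whose trajectories stay in $Q$ during $[0,N]$. A *graph* in $Q$ is a set $\{w=h(v)\}$ over a Borel set of values of $v$. We integrate over it with respect to $dv$.

**Lemma 4.** For every sufficiently small $r$, the following hold.

1. In $Q$ we have $3\gamma|v|\le|v|'\le L|v|$ for some $L$, and $|w|'\le-3\gamma|w|$. For $y\in Q_N$ we have $\int_0^Nd(\varphi_s(y),p)\,ds\le C$.
2. If $\Gamma\subset Q_N$ is a $1$-Lipschitz graph, then $\varphi_N(\Gamma)$ is a $Ce^{-3\gamma N}$-Lipschitz graph. For every Borel function $\psi\ge0$,
$$
\int_\Gamma\psi\circ\varphi_N\,dv\asymp e^{-\Lambda N}\int_{\varphi_N(\Gamma)}\psi\,dv .
$$
3. $\operatorname{vol}Q_N\asymp\operatorname{vol}(Q_N\setminus Q_{N+1})\asymp e^{-\Lambda N}$.

*Proof.* (1) Take $r$ so small that the four blocks $\partial_vP_u,\partial_wP_u,\partial_vP_s,\partial_wP_s$ have norm at most $\gamma$ on $Q$. Then $|P_u|\le\gamma|v|$ and $|P_s|\le\gamma|w|$, which gives the differential inequalities. For a trajectory starting in $Q_N$, they imply
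$$
|w(s)|\le re^{-3\gamma s},\qquad |v(s)|\le re^{-3\gamma(N-s)} . \tag{4.2}
$$
The integral bound follows.

(2) Consider the difference of two trajectories starting in $Q_N$, or a solution of the variational equation along one of them. Since $Q$ is convex, it solves an equation as in Lemma 1, with $A=A_u\oplus A_s$ and $\|B\|\le Cr$. By (4.2), $J\le C$. We take $r$ small enough for Lemma 1 to apply with $\ell=1$.

For two distinct points of $\Gamma$, the ratio $\theta=|\Delta w|/|\Delta v|$ therefore stays at most $1$. Hence $|\Delta v|'\ge2\gamma|\Delta v|$. The identity $P_s(v,0)=0$ gives $\|\partial_vP_s\|\le C|w|$, so
$$
|\Delta w|'\le-3\gamma|\Delta w|+Ce^{-3\gamma s}|\Delta v| .
$$
Thus $\theta'\le-5\gamma\theta+Ce^{-3\gamma s}$, and $\theta(N)\le Ce^{-3\gamma N}$. This proves the assertion about $\varphi_N(\Gamma)$.

The induced map $\Psi:v(0)\mapsto v(N)$ is Lipschitz and injective. By the theorems of Kirszbraun and Rademacher, the function $h$ defining $\Gamma$ has an extension with $\|Dh\|\le1$ almost everywhere. Lemma 1(2), with $H=Dh(v)$, shows that the Jacobian of $\Psi$ is $\asymp e^{\Lambda N}$ almost everywhere on the base of $\Gamma$. The area formula [20] proves (2).

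(3) The upper bounds follow from (2), applied to the slices $Q_N\cap\{w=w_0\}$.

For the lower bounds, fix $|w_0|<r$ and consider $\Psi$ on this slice. Its image is compact and contains $0$. If $|\Psi(v)|<r$, then by (1) the trajectory stays in the interior of $Q$ during $[0,N]$. So $\Psi$ is defined near $v$ and is a local diffeomorphism there. By connectedness, the image contains the whole ball $\{|v|<r\}$.

A trajectory with $|v(N)|>re^{-3\gamma}$ does not start in $Q_{N+1}$. Apply (2) to the indicator of $\{re^{-3\gamma}<|v|<r\}$ and integrate over $w_0$. ∎

A trajectory can leave $Q$ only through $|v|=r$. Therefore $\varphi_N(Q_N\setminus Q_{N+1})$ lies within coordinate distance $re^{-3\gamma N}$ of the compact set
$$
Z=\{w=0,\ re^{-L}\le|v|\le r\}\subset W^u(p)\setminus\{p\}. \tag{4.3}
$$

### 4.2 Successive passages

**Lemma 5.** Assume (H1) and (H2), and define $a,\tau,K$ by (3.1) with $\mathcal P$ the set of all sinks.

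(a) If $q>0$ and $q\,a(p)<\Lambda(p)$ whenever $u(p)\ge1$, then $K\in L^q(M)$.

(b) Suppose $a(p)<\Lambda(p)$ whenever $u(p)\ge2$, and $a(p)=\Lambda(p)$ whenever $u(p)=1$. Then, for both $F=\tau$ and $F=\log K$,
$$
\sup_{m\in\mathbb R}\int_{\{m\le F\le m+1\}}K\,d\mathrm{vol}<\infty .
$$

*Proof.* Put $F=0$ in case (a) and $q=1$ in case (b). Let $\psi_m$ equal $K^q$ on $\{\tau<\infty,\ m\le F\le m+1\}$ and zero elsewhere. Since $\{\tau=\infty\}$ is a null set, we must bound $\int_M\psi_m$ uniformly in $m$.

Call a smooth chart $(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{n-k}$ centered at $z$, with $1\le k\le n$, *transversal* if
$$
T_z\{\zeta=0\}+T_zW^s(\omega(z))=T_zM .
$$
An *$\eta$-graph* in this chart is the graph of an $\eta$-Lipschitz map $\xi\mapsto\zeta$ over a Borel set, contained in $\{|\xi|<\eta,\ |\zeta|<\eta\}$.

*Claim.* For each transversal chart there are $\eta,C>0$ such that $\int_\Gamma\psi_m\,d\xi\le C$ for all $\eta$-graphs $\Gamma$ and all $m$.

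Every chart with $k=n$ is transversal, so the claim and compactness of $M$ imply the lemma. We prove the claim by induction on $u=u(p)$, where $p=\omega(z)$. If $u=0$, then $\tau$ and $K$ are bounded near $z$, and the claim holds. Suppose $u\ge1$, and take a box $Q$ at $p$ as in Lemma 4, disjoint from $\mathcal N$.

*Step 1: leaving the box.* For $z'$ in the set $Z$ of (4.3), the chart $(v-v(z'),w)$ is transversal by (H2), and $u(\omega(z'))<u$. The induction hypothesis applies to each of these charts. Cover $Z$ by finitely many of the resulting open sets $\{|v-v(z_j)|<\eta_j,\ |w|<\eta_j\}$. If $u=1$, each $\omega(z_j)$ is a sink, and we choose these sets so that $\tau$ is bounded on them.

By (4.3) and Lemma 4(2), there is $N_*$ with the following property. If $N\ge N_*$ and $\Gamma'\subset Q_N\setminus Q_{N+1}$ is a $1$-Lipschitz graph, then $\varphi_N(\Gamma')$ is a union of $\eta_j$-graphs, one for each $j$. Hence
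$$
\int_{\varphi_N(\Gamma')}\psi_m\,dv\le C, \tag{4.4}
$$
uniformly in $m$, $N$ and $\Gamma'$.

*Step 2: entering the box.* After permuting coordinates, write $\xi=(\xi^1,\xi^2)$, where $\xi^1\in\mathbb R^u$ and the $\xi^1$-plane is complementary to $T_zW^s(p)$. Choose $s_0$ such that $\varphi_s(z)$ is interior to $Q$ for all $s\ge s_0$. By the inclination lemma, we may take $s_0$ so large that the map $(v,w)=\varphi_{s_0}(\xi,\zeta)$ has $\partial_{\xi^1}v$ invertible at $z$, with
$$
\big\|\partial_{\xi^1}w\,(\partial_{\xi^1}v)^{-1}\big\|\le\tfrac12 .
$$
Fix an $\eta$-graph $\Gamma$ and a slice $\Sigma=\Gamma\cap\{\xi^2=\text{const}\}$. The images of two points of $\Sigma$ satisfy
$$
\Delta(v,w)=\partial_{\xi^1}(v,w)(z)\,\Delta\xi^1+O(\eta|\Delta\xi^1|).
$$
For small $\eta$, independently of $\Gamma$ and the slice, $\varphi_{s_0}(\Sigma)$ is therefore a $1$-Lipschitz graph contained in $Q_{N_*}$. Also $|\Delta\xi^1|\le C|\Delta v|$, so $d\xi^1\le C\,dv$.

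*Step 3: summing over the passage time.* Points that never leave $Q$ have $\tau=\infty$ and contribute nothing. Split the rest of $\varphi_{s_0}(\Sigma)$ into the graphs
$$
\Gamma_N=\varphi_{s_0}(\Sigma)\cap(Q_N\setminus Q_{N+1}),\qquad N\ge N_* .
$$
Let $\varphi_{s_0}(x)\in\Gamma_N$ and $x^+=\varphi_{s_0+N}(x)$. Since $\mathcal N$ is forward invariant and disjoint from $Q$, the trajectory has not entered $\mathcal N$ by time $s_0+N$. Lemma 4(1) and the Lipschitz continuity of $a$ give
$$
\tau(x)=s_0+N+\tau(x^+),\qquad \log K(x)=a(p)N+\log K(x^+)+O(1).
$$
Thus $F(x)=\nu N+F(x^+)+O(1)$, where $\nu$ is $0$, $1$ or $a(p)$ according as $F$ is $0$, $\tau$ or $\log K$. Lemma 4(2) now yields
$$
\int_\Sigma\psi_m\,d\xi^1\le C\sum_{N\ge N_*}e^{(q\,a(p)-\Lambda(p))N}\sum_{i\in\mathbb Z,\ |i|\le C}\ \int_{\varphi_N(\Gamma_N)}\psi_{m-\nu N+i}\,dv .
$$
By (4.4), the integrals on the right are uniformly bounded.

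If $q\,a(p)<\Lambda(p)$, the series is bounded by a convergent geometric series. Otherwise we are in case (b) with $u=1$. The exponential factor then equals $1$, we have $\nu>0$, and $F$ is uniformly bounded on the sets $\varphi_N(\Gamma_N)$ by Step 1. A term can be nonzero only if $|m-\nu N|\le C$, so the number of nonzero terms is bounded independently of $m$.

In both cases $\int_\Sigma\psi_m\,d\xi^1\le C$. Integration over $\xi^2$ proves the claim. ∎

*Proof of Theorem 3.* Take $\kappa\le\lambda(p)$ for all $p$ with $u(p)\ge1$, so that $a(p)=\mu(p)$ at these points.

Given $q<\beta$, choose $\tilde g$ with each $\mu(p)$ so close to $\lambda(p)$ that $q\mu(p)<\Lambda(p)$. Lemma 5(a) and Theorem 2 prove (2).

For (1) and (3) we choose $\tilde g$ differently. If $u(p)\ge2$, then $\lambda(p)<\Lambda(p)$, and we arrange $\mu(p)<\Lambda(p)$. If $u(p)=1$, we make the unstable line orthogonal to the stable subspace, and give that subspace an inner product in which the linearization is dissipative. Then $\mu(p)=\lambda(p)=\Lambda(p)$, so Lemma 5(b) applies.

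With $F=\log K$, it gives
$$
\operatorname{vol}\{K>R\}\le\sum_{m\ge\lfloor\log R\rfloor}Ce^{-m}\le C/R .
$$
Together with Theorem 2, this proves (1).

The set $\{\epsilon K>c\}$ thus has volume $O(\epsilon)$ and contributes $O(\epsilon)$ to the integral in (3). By (3.2) and Lemma 5(b) with $F=\tau$, its complement contributes at most
$$
C\epsilon\Big(1+\sum_{m\ge0}e^{-\kappa|s-m|}\Big)\le C\epsilon .
$$
This proves (3).

The first and third bounds in (4.1) follow from $E_{\epsilon,t_0}\le\epsilon\mathcal E$. The second follows by integrating $\min(\operatorname{vol}M,C\epsilon/\delta)$ over $0<\delta<\operatorname{diam}M$. ∎

**Remark 1.** Periodicity enters Theorems 2 and 3 only through Lemma 2. They remain true for any bounded smooth $f$ such that $\int_{t_0}^t(f-\hat f)\,d\sigma$ and its first spatial derivative are bounded uniformly in $t$ and $t_0$.

### 4.3 Sharpness of the exponent

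**Theorem 4.** Assume (H1), (H2) and (H3). Then:

1. For small $\epsilon$, $\ \sup_{t_0}\|E_{\epsilon,t_0}\|_\beta\ge c\,\epsilon(\log1/\epsilon)^{1/\beta}$.
2. For every sufficiently small fixed $\delta>0$, $\ \sup_{t_0}\operatorname{vol}\{E_{\epsilon,t_0}>\delta\}=\epsilon^{\beta+o(1)}$ as $\epsilon\to0$.

Consequently, $\sup_{t_0}\|E_{\epsilon,t_0}\|_q=O(\epsilon)$ if and only if $q<\beta$. If some equilibrium has $u(p)=1$, then $\sup_{t_0}\|E_{\epsilon,t_0}\|_1\asymp\epsilon\log(1/\epsilon)$.

*Proof.* Let $p$ attain the minimum defining $\beta$, and write $\lambda=\lambda(p)$, $\Lambda=\Lambda(p)$. Work in the coordinates of Section 4.1. Let $X_1$ be the real spectral subspace for the eigenvalues of real part $\lambda$, and let $X_2$ be the complementary spectral subspace.

By (H3), some $U_t(p)$ has a nonzero $X_1$-component. Choose $\ell$ so that $U_t(p)$ lies in the interior of the cone of Lemma 1. Choose $Q$ small enough for Lemma 1 to apply with this splitting and this $\ell$. As before, (4.2) gives $J\le C$.

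(1) Lemma 1(2), with $H=0$, gives a determinant of at least $c\,e^{\lambda N\dim X_1}$. Hence $\|D\varphi_N\|\ge c\,e^{\lambda N}$ on $Q_N$. Since $\beta\lambda=\Lambda$, Lemma 4(3) gives
$$
\int_MG_S^\beta\ge c\sum_{0\le N\le S}e^{\beta\lambda N}\operatorname{vol}(Q_N\setminus Q_{N+1})\ge cS .
$$
Now apply Lemma 3(2).

(2) The upper bound follows from Theorem 3(2) and Markov's inequality, by letting $q\uparrow\beta$.

For the lower bound, let $Q'$ be the box of radius $r/2$, and let $2\delta<d(Q',M\setminus Q)$. Take $x_1,x_2$ as in Lemma 3, and suppose $x_1\in Q'_N$. In coordinates,
$$
x_2-x_1=\epsilon\big(U_t(p)+O(r+\epsilon)\big).
$$
For small $r$ and $\epsilon$, this difference lies in the cone, and its $X_1$-component has norm at least $c\epsilon$.

Suppose that both $E_{\epsilon,0}(x)\le\delta$ and $E_{\epsilon,t}(x_2)\le\delta$. Then (3.4) implies $x_2\in Q_N$. For $0<\lambda'<\lambda$, Lemma 1(3) applied to the difference of the two trajectories gives $\epsilon e^{\lambda'N}\le C_{\lambda'}$.

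Let $N$ be the least integer violating this last inequality, so that $N=\frac1{\lambda'}\log\frac1\epsilon+O(1)$. Then every $x$ with $x_1\in Q'_N$ satisfies $E_{\epsilon,0}(x)>\delta$ or $E_{\epsilon,t}(x_2)>\delta$. The maps $x\mapsto x_1$ and $x\mapsto x_2$ have Jacobians $\asymp1$, so Lemma 4(3) gives
$$
\sup_{t_0}\operatorname{vol}\{E_{\epsilon,t_0}>\delta\}\ge c\,e^{-\Lambda N}\ge c_{\lambda'}\,\epsilon^{\Lambda/\lambda'} .
$$
Letting $\lambda'\uparrow\lambda$ proves (2). The final assertions follow from (1), Hölder's inequality and (4.1). ∎

### 4.4 Averaging without transversality

**Theorem 5.** Under (H1) alone, $\mathcal E\in L^q(M)$ for some $q>0$.

*Proof.* Let $\mathcal P$ consist of all sinks. Since $K\le\exp(\tau\max a)$, it suffices to show that every $z$ has a neighborhood $\mathcal U$ with
$$
\operatorname{vol}\{x\in\mathcal U:\tau(x)>m\}\le Ce^{-\sigma m}\qquad(m\ge0)
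$$
for some $\sigma>0$. This is clear if $p=\omega(z)$ is a sink.

Otherwise we use induction over the finitely many values $V(p)$. The compact set $Z$ of (4.3) then has a neighborhood satisfying such a bound. That neighborhood contains $\varphi_N(Q_N\setminus Q_{N+1})$ for all $N\ge N_*$, with $N_*$ suitably large. Put $L_1=\max|\operatorname{div}\hat f|$. For $0<\theta<1$,
$$
\operatorname{vol}\{y\in Q_{N_*}:\tau(y)>m\}\le\operatorname{vol}Q_{\lceil\theta m\rceil}+C\sum_{N_*\le N<\theta m}e^{L_1N}e^{-\sigma(m-N)} .
$$
By Lemma 4(3), this decays exponentially in $m$ when $\theta<\sigma/(L_1+\sigma)$. Some $\varphi_{s_0}$ maps a neighborhood of $z$ into $Q_{N_*}$, which completes the induction. ∎

### 4.5 An example on the torus

The exponent in Theorem 5 has no positive lower bound, even for almost globally stable averaged systems. For $\alpha>0$, put $h(\theta)=2-2\cos\theta$ and consider on the flat torus
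$$
\dot\theta_1=\epsilon(\sin\theta_1+\cos t),\qquad \dot\theta_2=\epsilon\big(-\alpha\cos\theta_1\sin\theta_2+h(\theta_1)\sin t\big).
$$
The averaged field is $\hat f=(\sin\theta_1,-\alpha\cos\theta_1\sin\theta_2)$. It has four hyperbolic equilibria, and $(\pi,\pi)$ is the only sink. Hypothesis (H1) holds with $V=\cos\theta_1(2-\cos\theta_2)$, since
$$
V'=-\sin^2\theta_1\,(2-\cos\theta_2)-\alpha\cos^2\theta_1\sin^2\theta_2 .
$$
The saddles $(0,0)$ and $(\pi,0)$ are joined by a trajectory, so (H2) fails.

Take $t_0=0$ and an initial state $x=(x_1,x_2)$. Substitute $y_1=\theta_1-\epsilon\sin t$ and $y_2=\theta_2+\epsilon h(y_1)\cos t$. In slow time,
$$
y'=\hat f(y)+\epsilon\big(0,\ h'(y_1)\sin^2t\big)+\epsilon\big(Y_1(y)\sin t+Y_2(y)\cos t\big)+O(\epsilon^2)
$$
for smooth fields $Y_1,Y_2$. The terms of order $\epsilon$ have mean $\epsilon(0,\sin y_1)$.

From now on, let $(\theta_1,\theta_2)$ denote the averaged trajectory $\varphi_s(x)$. Integration by parts in the oscillating terms and Gronwall's inequality show that $(y-\varphi_s(x))/\epsilon$ converges on bounded $s$-intervals to $(0,\xi)$, where
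$$
\xi'=-\alpha\cos\theta_1\cos\theta_2\,\xi+\sin\theta_1,\qquad \xi(0)=h(x_1)\ge0 .
$$
Let $x_1>0$ be small and $x_2\in[\pi/4,\pi/2]$. Since $\sin\theta_2$ solves the homogeneous equation,
$$
\xi(s)\ge\sin\theta_2(s)\int_0^s\frac{\sin\theta_1}{\sin\theta_2}\,d\sigma .
$$
The quantity $\tan(\theta_2/2)\sin^\alpha\theta_1$ is conserved. Hence $\sin\theta_2\le Cx_1^\alpha$ while $\theta_1$ crosses $[\pi/4,\pi/2]$, which takes a fixed time. Later $\theta_2$ passes through $\pi/2$, and at that moment $\xi\ge c\,x_1^{-\alpha}$. Therefore
$$
\liminf_{\epsilon\to0}E_{\epsilon,0}(x)/\epsilon\ge c\,x_1^{-\alpha}-C .
$$
By Fatou's lemma, $\|E_{\epsilon,0}\|_q/\epsilon\to\infty$ for every $q\ge1/\alpha$. For $\alpha>1$, conclusions (1) and (2) of Theorem 3 both fail.

## 5. Almost global stability and the topology of the manifold

The exponent $\beta$ depends on the averaged field, which in control problems is a design choice. The next theorem limits what any choice can achieve. It assumes neither (H1) nor (H2), and it applies in particular when an equilibrium is almost globally asymptotically stable.

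**Theorem 6.** Suppose $\hat f$ has an asymptotically stable equilibrium $\bar x$, and $f$ satisfies (H3). If $\pi_k(M)\ne0$ for some $k\ge1$, then for small $\epsilon$,
$$
\sup_{t_0}\|E_{\epsilon,t_0}\|_k\ge c\,\epsilon\,(\log1/\epsilon)^{1/k}.
$$

*Proof.* By Lemma 3(2), it suffices to prove that $\int_MG_S^k\ge cS$ for $S\ge1$.

Let $\mathcal B$ be the basin of $\bar x$. Choose a smooth $\chi:M\to[0,1]$ that vanishes near $\bar x$ and equals $1$ outside a compact subset of $\mathcal B$. Define
$$
\chi_S(x)=\int_0^S\chi(\varphi_s(x))\,ds .
$$
This function has three properties.

- Attraction is uniform on compact subsets of $\mathcal B$, so each trajectory spends a uniformly bounded time in $\{d\chi\ne0\}$. Hence $|d\chi_S|\le CG_S$.
- By Lyapunov stability, $\chi_S=0$ on a neighborhood $\mathcal W\subset\mathcal B$ of $\bar x$ that does not depend on $S$.
- The set $M\setminus\mathcal B$ is compact and invariant, and $\chi=1$ near it. Since $\varphi_s$ is $e^{Ls}$-Lipschitz for some $L>0$, we have $\chi_S=S$ within distance $ce^{-LS}$ of this set.

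Represent a nontrivial element of $\pi_k(M)$ by a smooth map $\sigma:\mathbb R^k\to M$ equal to $\bar x$ outside the open unit ball. For $y$ in a small ball about the origin of the ambient Euclidean space, put $\sigma_y=\Pi(\sigma+y)$. These maps are uniformly Lipschitz. Outside the unit ball, each is constant with value in $\mathcal W$.

Viewed as a map of $S^k$, each $\sigma_y$ is homotopic to $\sigma$, so it is not null-homotopic. Its image cannot lie in $\mathcal B$, since the flow would then carry it into a coordinate ball about $\bar x$. Thus $\sigma_y(z_y)\notin\mathcal B$ for some $z_y$ in the unit ball.

Let $h=\chi_S\circ\sigma_y$. Along each ray from $z_y$, we have $h=S$ at radius $\rho=ce^{-LS}\le1$, and $h=0$ at radius $2$. Hölder's inequality gives
$$
S\le\int_\rho^2|\partial_rh|\,dr\le\Big(\int_\rho^2|\partial_rh|^kr^{k-1}dr\Big)^{1/k}\Big(\log\frac2\rho\Big)^{1-1/k}.
$$
Now $\log(2/\rho)\le CS$. Integrating over the directions of the rays, we obtain
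$$
cS\le\int_{\mathbb R^k}|dh|^k\,dz\le C\int_{|z|\le1}G_S(\sigma_y(z))^k\,dz .
$$
Finally, integrate over $y$. For fixed $z$, the map $y\mapsto\Pi(\sigma(z)+y)$ sends Lebesgue measure to a measure bounded by $C\operatorname{vol}$, as one sees in tubular coordinates. Fubini's theorem gives $cS\le C\int_MG_S^k$. ∎

Let $k(M)$ be the least $k\ge1$ with $\pi_k(M)\ne0$. If $M$ is simply connected, then $H_n(M;\mathbb Z)\ne0$, so the Hurewicz theorem gives $k(M)\le n$ in all cases.

**Corollary 1.**

1. If $\hat f$ has an asymptotically stable equilibrium and (H3) holds, then $\mathcal E\notin L^q(M)$ for every $q\ge k(M)$.
2. Suppose $M$ is not simply connected, or $n\ge6$. Then there is a field $\hat f$ with a sink whose basin is open, dense and of full measure, such that $\mathcal E\in L^q(M)$ for every $0<q<k(M)$ and every smooth periodic $f$ with average $\hat f$.

*Proof.* Part (1) follows from Theorem 6.

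For (2), Theorem 1 provides a Morse–Smale gradient-like field with exactly one sink, with all eigenvalues $\pm1$, and with $u(p)\ge k(M)$ at every other equilibrium. For this field $\Lambda(p)/\lambda(p)=u(p)$, so $\beta\ge k(M)$. Apply Theorem 3(2). ∎

In particular, under (H3) the constant in the infinite horizon estimate of [1, Theorem 7] cannot be uniform over the dense basin. By lower semicontinuity, a uniform bound on $\mathcal E$ there would extend to all of $M$, contradicting part (1).

### 5.1 Examples on $SO(3)$ and on spheres

Let $e_1,e_2,e_3$ be a basis of $so(3)$, and consider
$$
\dot x=\epsilon\big(\hat f(x)+x(e_1\cos t+e_2\sin t+e_3\cos2t)\big),\qquad x\in SO(3).
$$
Hypothesis (H3) holds, and $\pi_1(SO(3))=\mathbb Z/2$. By Theorem 6, every smooth $\hat f$ that asymptotically stabilizes an attitude gives $\sup_{t_0}\|E_{\epsilon,t_0}\|_1\ge c\,\epsilon\log(1/\epsilon)$. By Theorem 3, every Morse–Smale gradient-like $\hat f$ attains this order.

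On the round sphere $S^n$, let $\hat f$ be the negative gradient of a height function. It has one sink and one source with equal eigenvalues, so $\beta=n$. For $n\ge2$, Theorem 3 gives $\|E_{\epsilon,t_0}\|_1=O(\epsilon)$. Under (H3), Theorem 4 shows that, for the worst initial time, the states whose error ever exceeds a small fixed $\delta$ have volume $\epsilon^{n+o(1)}$.

## References

1. F. Taringoo, D. Nešić, Y. Tan and P. M. Dower. Averaging for nonlinear systems evolving on Riemannian manifolds. arXiv:1311.2357, 2013.
2. H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
3. J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.
4. S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.* 39, 2000.
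5. M. Avendaño Camacho and G. Dávila Rascón. A geometric proof of the periodic averaging theorem on Riemannian manifolds. arXiv:1512.05041, 2015.
6. A. I. Komech and E. A. Kopylova. On single-frequency asymptotics for the Maxwell–Bloch equations: pure states. arXiv:2603.17888, 2026.
7. D. Angeli and L. Praly. Stability robustness in the presence of exponentially unstable isolated equilibria. *IEEE Trans. Automat. Control* 56, 2011.
8. W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.
9. P. Lochak and C. Meunier. *Multiphase Averaging for Classical Systems*. Springer, 1988.
10. C. Grebogi, S. W. McDonald, E. Ott and J. A. Yorke. Final state sensitivity: an obstruction to predictability. *Phys. Lett. A* 99, 1983.
11. R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.
12. F. R. Harvey and H. B. Lawson. Finite volume flows and Morse theory. *Ann. of Math.* 153, 2001.
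13. N. V. Dang and G. Rivière. Spectral analysis of Morse–Smale gradient flows. arXiv:1605.05516, 2016.
14. R. Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40, 1987.
15. J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.
16. S. Smale. On gradient dynamical systems. *Ann. of Math.* 74, 1961.
17. S. Smale. On the structure of manifolds. *Amer. J. Math.* 84, 1962.
18. J. Milnor. *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.
19. M. Audin and M. Damian. *Morse Theory and Floer Homology*. Springer, 2014.
20. H. Federer. *Geometric Measure Theory*. Springer, 1969.
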